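# A SHORT PROOF OF THE GLOBAL ROBUST BIDDING EXPANSION IN FIRST-PRICE AUCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Si, Gultekin, Blanchet and Flores expand the global distributionally robust Nash equilibrium of a first-price auction to first order in the radius $\delta$ of an $L^p$ uncertainty set. We derive their expansion from Hölder's inequality and two identities for a linear differential equation. The argument gives: a) the best-response statement verified in their proof, under their hypotheses; b) an exact equilibrium when $1<p\le2$ and the value density is positive; and c) an equilibrium up to a payoff error $o(\delta^3)$ when $p>2$ and the density is positive. Two examples show that neither condition in b) can be dropped. Read as an unconditional claim of exact existence, the original statement is therefore false.

## 1. Introduction

This paper gives a simpler proof of the main result of Si, Gultekin, Blanchet and Flores [10, Theorem 2]. In their model, bidders estimate the competition from second-price data and then bid in a first-price auction, guarding against all distributions within distance $\delta$ of the estimate. Their theorem says that a symmetric global distributionally robust Nash equilibrium (GDRNE) has the form $b_0+\delta b_1+o(\delta)$, with $b_0$ and $b_1$ explicit.

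The proof in [10], the only one we know, first replaces the worst-case payoff $J$ by its Hölder lower bound $\Psi$. It then derives a variational equation and linearizes it. Finally, it expands functional derivatives and uses a subsequence argument to show that best responses for $\Psi$ lie within $o(\delta)$ of the candidate.

Our first contribution replaces all the steps after the Hölder bound by Lemma 1 and one comparison. We show that clipping any strategy to a narrow band around the candidate improves it.

Our second contribution is the passage from $\Psi$ to $J$. The two are identified in [10], but they can differ, because the function that gives equality in Hölder's inequality need not be a distribution function. For a positive value density, one more use of Hölder's inequality controls the difference. Some correction to the statement is unavoidable here, since an exact equilibrium need not exist.

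Section 2 fixes the model. Section 3 contains the complete proof, along with a short proof of the other theorem of [10]. Section 4 discusses earlier work, and Section 5 states the counterexamples and a converse. These are proved in Appendix A, which is not used in Section 3.

## 2. Preliminaries and Assumptions

A bidder with value $U$ faces a reservation price $r$ and an independent highest competing value $V$, whose estimated law is $\hat P$. We use the regularity conditions of [10, Assumptions 2 and 3].

**Assumption 1.** *Let $0\le\underline u<r<\overline u$.*

1. *The law $\hat P$ is carried by $[\underline u,\overline u]$. Its distribution function $F$ has a continuous density $f$ bounded away from zero there.*
2. *The value $U$ has a continuously differentiable density $\rho$ on $[\underline u,\overline u]$, and $P(U>r)>0$.*

The condition $P(U>r)>0$ is needed for $b_1$ to be defined.

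A *strategy* is a continuous, strictly increasing, unbounded function $b$ on $[r,\infty)$ with $b(r)\ge r$. Values $x<r$ do not compete, which we record by the void bid $b(x)=x$. In [10] strategies are specified only on $I=[r,\overline u]$. Theorem 2 holds however they are continued beyond $\overline u$, and also if the void bid is $0$.

Unmarked integrals and norms are over $I$. The letters $c,C$ denote positive constants depending only on $F,\rho,r,p$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $\delta\to0$ and are uniform on $I$.

For $p>1$, let $1/p+1/q=1$ and write $x^{\langle\alpha\rangle}=\operatorname{sgn}(x)|x|^\alpha$. For a nonzero continuous function $w$ on $I$, put
$$N(w)=(w/\|w\|_q)^{\langle q-1\rangle}.$$
The map $N$ is continuous in the supremum norm, and $\|N(w)\|_p=1$. Hölder's inequality reads
$$\int wg\le\|w\|_q=\int wN(w)\qquad\text{whenever }\|g\|_p\le1.\tag{1}$$

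## 3. Robust Equilibria in First-Price Auctions

### 3.1. Distributionally Robust Nash Equilibrium

Let $p\ge1$, and let $D_p$ be the $L^p(0,\infty)$ distance between distribution functions.

**Definition 1.** *A strategy $s$ is a symmetric distributionally robust Nash equilibrium (DRNE) if, for each $u\ge r$, the bid $y=s(u)$ maximizes*
$$\inf_{D_p(P,\hat P)\le\delta}(u-y)P(s(V)\le y)\qquad\text{over }y\ge r.$$

Let $H(u)$ be the least $y\ge0$ with $\int_0^u(F-y)_+^p\le\delta^p$. This is the function $\hat F_V^\delta$ of [10]. It is continuous, vanishes up to the point $u_0$ where $\int_0^{u_0}F^p=\delta^p$, and increases strictly afterwards.

**Theorem 1** ([10, Theorem 1]). *A strategy with $s(u)\le u$ is a symmetric DRNE if and only if*
$$s(u)=u-\frac1{H(u)}\int_{\max(r,u_0)}^uH\qquad\text{for }u>\max(r,u_0).$$

*Proof.* If $P(V\le u)=y$, then $D_p(P,\hat P)^p\ge\int_0^u(F-y)_+^p$. Conversely, if $y>H(u)$, replacing $F$ by $\min(F,y)$ on $[0,u+\varepsilon)$ stays in the ball for small $\varepsilon$. So the worst-case value of $P(V\le u)$ is $H(u)$.

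Put $\Pi(u)=(u-s(u))H(u)\ge0$. Bids above $u$ earn at most zero, so equilibrium means
$$\Pi(u)\ge(u-s(z))H(z)=\Pi(z)+(u-z)H(z)\qquad\text{for all }u,z\ge r.$$
Since $H$ is continuous and nondecreasing, this is equivalent to $\Pi'=H$. Finally, $\Pi(r)=0$. □

### 3.2. Global Distributionally Robust Nash Equilibrium

Now let $p>1$. When the bidder uses $b$ and the competitors use $s$, the distance of [10] is
$$D_p^{s,b}(P,\hat P)=\Big(\int_0^\infty\big|P(s(V)\le b(x))-\hat P(s(V)\le b(x))\big|^p\,dx\Big)^{1/p}.$$
Write $w_b(u)=(u-b(u))\rho(u)$, and set
$$J(b,s)=\inf_{D_p^{s,b}(P,\hat P)\le\delta}\int w_b(u)\,P(s(V)\le b(u))\,du,$$
$$\Psi(b,s)=\int w_b(u)\,\hat P(s(V)\le b(u))\,du-\delta\|w_b\|_q.$$
By (1), $J\ge\Psi$. The functional $\Psi$ is the objective (A.8) in the proof of [10].

**Definition 2.** *A strategy $s$ is a symmetric GDRNE if $J(s,s)\ge J(b,s)$ for every strategy $b$.*

Define
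$$b_0(u)=u-\frac1{F(u)}\int_r^uF,\qquad g_0=N(w_{b_0}),\qquad b_1(u)=\frac1{F(u)}\int_r^ug_0\,b_0'.$$
These are the coefficients of [10]: the function $h$ there equals $g_0b_0'/F$, and $\exp(-\int_x^uf/F)=F(x)/F(u)$.

**Theorem 2.** *Under Assumption 1, for every $p>1$ and all small $\delta$, there is a strategy $s=s_\delta$ with $r\le s(u)\le u$ on $I$ and*
$$s=b_0+\delta b_1+o(\delta)\tag{2}$$
*that has the following properties.*

*(a) Every maximizer of $\Psi(\cdot,s)$ equals $s+o(\delta)$ on $I\cap\{\rho>0\}$. More precisely, fix $\varepsilon>0$ and let $\delta$ be small. If a strategy differs from $s$ by more than $\varepsilon\delta$ somewhere on this set, then some strategy within $\varepsilon\delta$ of $s$ has a larger value of $\Psi(\cdot,s)$.*

*(b) If $\rho>0$ on $I$ and $p\le2$, then $s$ is a symmetric GDRNE.*

*(c) If $\rho>0$ on $I$ and $p>2$, then $J(b,s)\le J(s,s)+C\delta^{q+2}$ for every strategy $b$. Moreover, $J(b,s)\ge J(s,s)$ implies $\min\{b,s(\overline u)\}=s+o(\delta)$.*

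Part (a) is the conclusion reached by the verification in [10]. Parts (b) and (c) concern Definition 2 itself. All three rest on the following lemma.

**Lemma 1.** *Let $e$ be continuous on $I$ with $0\le e\le F(r)/2$, and let $s=s_e$ solve the linear equation*
$$(F-e)\,s'=(u-s)f,\qquad s(r)=r.\tag{3}$$
*Then $c(u-r)\le u-s(u)\le u-r$, and $0<s'\le C$ on $(r,\overline u]$. For $u,z\in I$ and every constant $y$,*
$$s(u)-b_0(u)=\frac1{F(u)}\int_r^ue\,s',\tag{4}$$
$$\frac{\partial}{\partial z}\Big[(u-s(z))(F(z)-y)\Big]=(u-z)f(z)+s'(z)\,(y-e(z)).\tag{5}$$
*If $e=\delta g_0+o(\delta)$, then $s$ satisfies (2).*

*Proof.* The solution is
$$u-s(u)=\int_r^u\exp\Big(-\int_x^u\frac f{F-e}\Big)dx,\tag{6}$$
which, with (3), gives the bounds. Equation (3) says $(Fs)'=uf+es'$, while $(Fb_0)'=uf$. Subtracting gives (4). The product rule and (3) give (5).

If $e=\delta g_0+o(\delta)$, then $s\to b_0$ uniformly by (4), and hence $s'\to b_0'$ uniformly by (3). Substituting into (4) gives (2). □

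*Proof of (2) and part (a).* Take $s=s_e$ for any $e$ as in Lemma 1 with $e=\delta g_0+o(\delta)$. The explicit choice $e=\delta g_0$ will do. Then (2) holds.

Given a strategy $b$, clip it:
$$\tilde b=\min\{\max\{b,\,s-\varepsilon\delta\},\,s+\varepsilon\delta\}.$$
This is a strategy, and $g:=N(w_{\tilde b})=g_0+o(1)$ uniformly in $b$. For a bid $x\ge r$, put
$$\pi_u(x)=(u-x)\big(F(s^{-1}(x))-\delta g(u)\big).$$
Suppose $u,z\in I$ and $|s(z)-s(u)|\ge\varepsilon\delta$. Then $|z-u|\ge c\varepsilon\delta$, and so
$$|\delta g(u)-e(z)|\le\delta|g_0(u)-g_0(z)|+o(\delta)=o(1)\,|u-z|.$$
Here we used the uniform continuity of $g_0$ when $|u-z|\le\sqrt\delta$, and its boundedness otherwise.

By (5), the derivative of $\pi_u(s(z))$ therefore has the sign of $u-z$ at such $z$. Also, $\pi_u$ decreases strictly beyond $s(\overline u)$. Thus $\pi_u(b(u))\le\pi_u(\tilde b(u))$, strictly if $b(u)\ne\tilde b(u)$. By (1),
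$$\Psi(b,s)\le\int\rho(u)\pi_u(b(u))\,du\le\int\rho(u)\pi_u(\tilde b(u))\,du=\Psi(\tilde b,s).$$
By continuity, the second inequality is strict if $b\ne\tilde b$ at a point where $\rho>0$. □

To bound $J$ from above, we must give the adversary a genuine probability distribution.

**Lemma 2.** *Let $b,s$ be strategies with $s(r)=r$, and put $\phi=\min\{s^{-1}\circ b,\overline u\}$ on $I$. Suppose that $e\ge0$ is continuous on $I$, $e(r)=0$, $F-e$ is nondecreasing, and $\|e\circ\phi\|_p\le\delta$. Then*
$$J(b,s)\le\int w_{s\circ\phi}\,(F\circ\phi-e\circ\phi).$$

*Proof.* Let $G(z)=F(z)-e(\min\{z,\overline u\})$ for $r\le z<s^{-1}(b(\overline u))$, and let $G=F$ elsewhere. This is a distribution function. Under $G$, the bid $b(x)$ wins with probability $(F-e)(\phi(x))$ for $x\in[r,\overline u)$, and with its nominal probability for every other $x$. So $G$ is feasible. It remains to note that $w_b\le w_{s\circ\phi}$. □

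*Proof of parts (b) and (c).* **Step 1: choice of $e$.** Put
$$\begin{array}{llll}
\theta(x)=x,&\kappa=\delta,&\eta=0&\text{if }p\le2,\\[2pt]
\theta(x)=x\min\{1,x/\delta\}^{p-2},&\kappa=\delta^{q-1},&\eta=\delta^{3/2}&\text{if }p>2.
\end{array}$$
In the second case $\theta(x)^{q-1}=\min\{x^{q-1},\delta^{q-2}x\}$, so $\theta$ serves only to remove the infinite slope of $x^{q-1}$ at zero. In both cases $\delta\le\kappa\to0$. On bounded subsets of $[0,\infty)$, the function $\delta\theta^{q-1}$ is $C\kappa$-Lipschitz, while $\theta$ and $\theta^q$ are $C$-Lipschitz.

It follows that the map
$$E(w)=\delta N(\theta\circ w)=\delta\,\theta(w)^{q-1}\Big(\int\theta(w)^q\Big)^{-1/p}$$
satisfies
$$|E(w_1)(x)-E(w_2)(y)|\le C\kappa\big(|w_1(x)-w_2(y)|+\|w_1-w_2\|_2\big)\tag{7}$$
whenever $0\le w_i\le C$ and $\int w_i\ge c$.

By (6), the map $e\mapsto w_{s_e}$ is $C$-Lipschitz in the supremum norm, and by Lemma 1 its values obey these bounds. For small $\delta$, the map $e\mapsto E(w_{s_e})$ is therefore a contraction of the set of continuous $e$ with $0\le e\le F(r)/2$. Let $e$ be its fixed point, and put
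$$s=s_e,\qquad w=w_s,\qquad v=\theta\circ w,\qquad\text{so that }e=\delta N(v).$$
Since $e=O(\delta)$, (4) gives $v\to w_{b_0}$ uniformly. Hence $e=\delta g_0+o(\delta)$, and (2) and (a) hold for this $s$. Moreover, $w$ and $v$ are $C$-Lipschitz, $e$ is $C\kappa$-Lipschitz, and $e(r)=0$.

**Step 2: the payoff from following $s$.** If $p\le2$, then $v=w$. If $p>2$, then $0\le v\le w$, and the two differ only where $w<\delta$. This set has length at most $C\delta$, because $w\ge c(u-r)$. In both cases,
$$\|w-v\|_2\le C\eta,\qquad\delta\int(w-v)N(w)\le C\kappa\eta^2.$$
By (1), $\delta\int vN(w)\le\int ve\le\int we$. Therefore
$$J(s,s)\ge\int wF-\delta\int wN(w)\ge\int w(F-e)-C\kappa\eta^2.\tag{8}$$

**Step 3: the payoff from deviating.** Given $b$, let $\phi$ be as in Lemma 2, and put $\tilde w=w_{s\circ\phi}$ and $\Delta=\|\phi-\mathrm{id}\|_2$. With $y=e(u)$, the right side of (5) is $(u-z)(f(z)+O(\kappa))$. Integrating from $z=u$ to $z=\phi(u)$, and then against $\rho\ge c$, gives
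$$\int\tilde w\,(F\circ\phi-e)\le\int w(F-e)-c\Delta^2.\tag{9}$$

Suppose first that $\int w\circ\phi\ge\frac12\int w$, and let $\tilde e=E(w\circ\phi)$. Then $\|\tilde e\|_p=\delta$, and $\tilde e=\tau\,e\circ\phi$ for a constant $0<\tau\le C$. The function $F-\tau e$ is increasing for small $\delta$, so Lemma 2 gives
$$J(b,s)\le\int\tilde w\,(F\circ\phi-\tilde e).\tag{10}$$
Since $\tilde e=\delta N(v\circ\phi)$, (1) gives $\int(v\circ\phi)(e-\tilde e)\le0$. Hence
$$\int\tilde w\,(e-\tilde e)\le\int(\tilde w-v\circ\phi)(e-\tilde e)\le C(\Delta+\eta)\,\kappa\Delta.\tag{11}$$
The last step is the Cauchy–Schwarz inequality. For the first factor, write $\tilde w-v\circ\phi=(\tilde w-w)+(w-v)+(v-v\circ\phi)$. For the second, use (7).

If instead $\int w\circ\phi<\frac12\int w$, then $\Delta\ge c$. In this case take $\tilde e=0$. Then (10) holds by Lemma 2, and $\int\tilde we\le C\delta\le C\kappa\Delta^2$, so the final bound in (11) holds too.

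Combining (8)–(11), we obtain for small $\delta$ and every $b$
$$J(b,s)\le J(s,s)-c\Delta^2+C\kappa\eta^2.\tag{12}$$
For $p\le2$ the last term is zero, which proves (b). For $p>2$ it is $C\delta^{q+2}$, which proves the first claim of (c).

Finally, $\phi:I\to I$ is nondecreasing. If $|\phi(u)-u|=\ell$, integrating $(\phi-\mathrm{id})^2$ between $u$ and $\phi(u)$ gives $\Delta^2\ge\ell^3/3$. When $J(b,s)\ge J(s,s)$, (12) thus gives $\ell^3\le C\delta^{q+2}=o(\delta^3)$. Since $\min\{b,s(\overline u)\}=s\circ\phi$ and $s'\le C$, the second claim follows. □

**Remark 1.** The proof in [10] asserts that $J(b,s)=\Psi(b,s)$ for small $\delta$. The distribution used there is valid only below a threshold that depends on $b$, and this threshold can be zero. For example, if $p>2$ and $\rho(r)>0$, then $F-\delta g_0$ decreases immediately to the right of $r$ for every $\delta>0$. Step 3 does not use this assertion.

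## 4. Connections with Existing Literature

The model, the expansion and the bound $J\ge\Psi$ are due to [10]. Equation (3) with $e=\delta N(w_s)$ is their equation (A.6). We treat $e$ as given, which makes the equation linear, and we compare payoffs directly.

Viewing a bid as a report of another value, and integrating the payoff derivative in that report, is the classical method of Riley and Samuelson [9] and Myerson [7]. It underlies (5) and the proof of Theorem 1. Maxmin preferences are due to Gilboa and Schmeidler [4]. Their use in first-price auctions through a single pessimistic belief appears in Lo [5]; see also Aryal and Kim [1]. Qu et al. [8] study a single robust bidder under Kullback–Leibler uncertainty.

Bartl, Drapeau, Obłój and Wiesel [3] obtain first-order corrections, involving a dual norm, for finite-dimensional decisions under Wasserstein uncertainty. Here the decision is a function and the uncertainty set depends on it.

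The monotonicity constraint behind Remark 1 is familiar from ironing [7], isotonic regression [2] and worst-case quantile functions [11]. The envelope bound in Appendix A.3 is a standard device of isotonic regression.

## 5. Examples and a Converse

Both examples satisfy all the hypotheses of [10, Theorem 2], with any $F$ as in Assumption 1.

**Example 1** (A density with a zero). *Let $p=2$, and let $\rho(u)$ be proportional to $|u-u_1|^{3/2}$, where $r<u_1<\overline u$. For all small $\delta>0$, no symmetric GDRNE has $s(u_1)<u_1$. Since $b_0(u_1)<u_1$, no family of symmetric GDRNE satisfies (2).*

**Example 2** (An exponent above two). *Let $p>2$, and let $\rho$ and $\rho'$ be positive on $I$. For all small $\delta>0$, there is no symmetric GDRNE with $s(u)\le u$ on $I$.*

In both cases the bidder can profit by pooling nearby values at almost the same bid, which leaves the adversary less freedom.

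One may also read [10, Theorem 2] as describing an equilibrium whenever one exists. For a positive density, this reading is correct for every exponent.

**Proposition 1.** *Let $p>1$ and $\rho>0$ on $I$. Every family of symmetric GDRNE with $s(u)\le u$ on $I$ satisfies (2).*

## 6. Conclusions and Future Work

The expansion of [10] follows from identity (4), and its verification from identity (5) and Hölder's inequality. For a positive value density, the same identities handle the worst-case payoff itself. When the density has zeros, our positive result concerns only $\Psi$. We leave open which zeros are compatible with an exact equilibrium, and whether one exists for $p>2$ and a uniform density.

## References

[1] Gaurab Aryal and Dong-Hyuk Kim. Empirical relevance of ambiguity in first price auction models. *arXiv:1504.02516*, 2015.

[2] R. E. Barlow, D. J. Bartholomew, J. M. Bremner, and H. D. Brunk. *Statistical Inference under Order Restrictions*. Wiley, 1972.

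[3] Daniel Bartl, Samuel Drapeau, Jan Obłój, and Johannes Wiesel. Sensitivity analysis of Wasserstein distributionally robust optimization problems. *arXiv:2006.12022*, 2020.

[4] Itzhak Gilboa and David Schmeidler. Maxmin expected utility with non-unique prior. *Journal of Mathematical Economics*, 18(2):141–153, 1989.

[5] Kin Chung Lo. Sealed bid auctions with uncertainty averse bidders. *Economic Theory*, 12(1):1–20, 1998.

[6] David G. Luenberger. *Optimization by Vector Space Methods*. Wiley, 1969.

[7] Roger B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6(1):58–73, 1981.

[8] Yanlin Qu, Ravi Kant, Yan Chen, Brendan Kitts, San Gultekin, Aaron Flores, and Jose Blanchet. Double distributionally robust bid shading for first price auctions. *arXiv:2410.14864*, 2024.

[9] John G. Riley and William F. Samuelson. Optimal auctions. *American Economic Review*, 71(3):381–392, 1981.

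[10] Nian Si, San Gultekin, Jose Blanchet, and Aaron Flores. Robust strategic transfer learning in an uncertain environment: from second- to first-price auctions. Manuscript, 12 February 2021.

[11] Brandon Tam and Silvana M. Pesenti. Bounds for distributionally robust optimization problems. *arXiv:2504.06381*, 2025.

## Appendix A. Proofs for Section 5

### Appendix A.1. A First-Order Condition

Let $s$ be a symmetric GDRNE, with $\delta$ small. Put $m(u)=u-s(u)$, and let $w=w_s$ on $I$ and $w=0$ elsewhere.

Consider deviations $s\circ\phi$, where $\phi$ is an increasing homeomorphism of $[0,\infty)$ equal to the identity outside $I$. The adversary then chooses a distribution function $W(x)=P(V\le\phi(x))$, and we may restrict attention to those with $W-F\in L^p(0,\infty)$. Set
$$L(\phi,W)=\int w_{s\circ\phi}W+\frac\lambda p\Big(\int_0^\infty|F\circ\phi-W|^p-\delta^p\Big).$$

By Helly's selection theorem and Fatou's lemma, the infimum $J(s,s)$ is attained at some $G$. In a convex program with a strictly feasible point, a minimizer also minimizes the Lagrangian, with the same value, for some multiplier $\lambda\ge0$ [6, §8.3]. Here $W=F$ is strictly feasible. So we can fix $\lambda$ with $J(s,s)=L(\mathrm{id},G)=\min_WL(\mathrm{id},W)$. Since $J(s\circ\phi,s)\ge\inf_WL(\phi,W)$, equilibrium gives
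$$\inf_WL(\phi,W)\le L(\mathrm{id},G).\tag{A.1}$$

Put $e=F-G$ and $\nu=\lambda e^{\langle p-1\rangle}$. Minimality of $G$ gives
$$\int_0^\infty(w-\nu)(W-G)\ge0\qquad\text{for all }W.\tag{A.2}$$
Taking $W=G\mathbf 1_{[\overline u,\infty)}$ yields $J(s,s)\le\int_0^{\overline u}\nu G\le C\lambda\delta^{p-1}$. On the other hand, the deviation $b(u)=(u+r)/2$ wins with nominal probability at least $F(r)$, so $J(s,s)\ge\Psi(b,s)\ge c$. Consequently,
$$\lambda>0,\qquad t:=\lambda^{1-q}\le C\delta,\qquad e=t\nu^{\langle q-1\rangle},\qquad\int_0^\infty|e|^p=\delta^p.$$

Define
$$k(y,x)=\min_{\gamma\in\mathbb R}\Big\{y\gamma+\frac\lambda p|x-\gamma|^p\Big\}=yx-\frac tq|y|^q,\qquad\nu_\phi=\nu+\rho\,(s-s\circ\phi).$$
For $(y,x)=(\nu,F)$, the minimum is attained at $\gamma=G$. Suppose that $\phi$ is the identity outside an interval $A\subset I$. Bound $\frac\lambda p|F-W|^p$ below by its tangent at $W=G$ outside $A$, and apply (A.2). This gives
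$$L(\phi,W)-L(\mathrm{id},G)\ge\int_A\Big[\nu_\phi W+\frac\lambda p|F\circ\phi-W|^p-k(\nu,F)\Big].\tag{A.3}$$

By (A.1) and (A.3), $\int[k(\nu_\phi,F\circ\phi)-k(\nu,F)]\le0$. The integrand at $u$ is the Stieltjes integral
$$\int_u^{\phi(u)}\Big\{y\,dF(z)-\rho(u)\big(F(z)-ty^{\langle q-1\rangle}\big)\,ds(z)\Big\},\qquad y=\nu(u)+\rho(u)(s(u)-s(z)).$$
Take $\phi^{-1}=\mathrm{id}-h\xi$ with $\xi\in C_c^1(r,\overline u)$. After exchanging the integrals, $u$ runs from $z-h\xi(z)$ to $z$. Divide by $h$ and let $h\to0$ from each side. Since $\nu$ is bounded and continuous outside a countable set, and $ds$ has no atoms, dominated convergence gives $\int\xi\,(\nu\,dF-\rho G\,ds)=0$. Thus
$$\rho\,G\,ds=\nu f\,du\qquad\text{on }(r,\overline u).\tag{A.4}$$

### Appendix A.2. Proofs of Examples 1 and 2

Let $B\subset I$ be an open interval on which $\rho>0$, $\rho'>0$ and $m\ge0$.

**Pooling.** Suppose that $G$ is $C^1$ and $\nu>0$ on an open subinterval of $B$. By (A.4) and monotonicity, $G>0$ there, and $s$ is $C^1$ with $s'>0$. We claim that on this subinterval
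$$(\nu'+\rho s')\,G'\ge\rho's'G.\tag{A.5}$$

Take a short interval $A=[x-h,x+h)$ inside it. Choose $z\in A$ with $\int_A\rho\,(s-s(z))=0$; then $z=x+o(h)$. Let $\phi=z$ on $A$ and $\phi=\mathrm{id}$ elsewhere. This map is an almost everywhere limit of admissible homeomorphisms, along which $L$ converges uniformly in $W$. So (A.1) and (A.3) hold for it.

For small $h$, the weight $(u-s(z))\rho(u)$ increases on $A$. By the inequalities of Chebyshev and Jensen, replacing $W$ on $A$ by its mean does not increase $L(\phi,W)$. We may thus take $W$ constant on $A$.

The functions $\nu_\phi$ and $\nu$ have the same mean $\bar\nu$ on $A$. Hence (A.1) and (A.3) give $\int_A[k(\bar\nu,F(z))-k(\nu,F)]\le0$. Using the choice of $z$, we can write this as
$$\frac tq\int_A(\nu^q-\bar\nu^q)\le\int_A\nu\,(F-F(z))=\int_A\int_z^u\big[\nu(u)f(y)-G(z)\rho(u)s'(y)\big]\,dy\,du.$$
With coefficients evaluated at $x$, the left side is $e'\nu'h^3/3+o(h^3)$. By (A.4), the last bracket equals
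$$(\nu'f-\rho'Gs')(u-y)+\rho G's'(y-z)+o(h).$$
So the right side is $(\nu'f-\rho'Gs'+\rho G's')h^3/3+o(h^3)$. Since $f-e'=G'$, letting $h\to0$ proves (A.5).

**The form of $G$ on $B$.** Suppose $G$ were constant on an open subinterval. There $\nu$ would be strictly increasing, and nonnegative by (A.4), hence positive. Then (A.5) would give $0\ge\rho's'G>0$. So $G$ increases strictly on $B$.

For $x,y\in B$, we can therefore move mass of $G$ from arbitrarily small neighborhoods of $x$ to the point $y$. By (A.2), $\int_y^x(w-\nu)\ge0$. Exchanging $x$ and $y$, and using right continuity, gives $\nu=w$ on $B$. With (A.4),
$$G=F-tw^{q-1},\qquad s'=mf/G\qquad\text{on }B.\tag{A.6}$$

**Example 1.** If $m(u_1)>0$, take for $B$ a short interval with left endpoint $u_1$. By (A.6), $s$ and $G$ are $C^1$ on $B$ with bounded derivatives, and (A.5) becomes
$$\rho\,G'\ge t\,m\,\rho'w'.$$
As $u\downarrow u_1$, the left side is $O((u-u_1)^{3/2})$. The right side is asymptotic to $t\,m(u_1)^2\rho'(u)^2$, a positive multiple of $u-u_1$. This is a contradiction. □

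**Example 2.** Take $B=(r,\overline u)$. Since $m(r)=0$, (A.6) gives $s'(r+)=0$, and so $w(u)\sim\rho(r)(u-r)$ as $u\downarrow r$. Because $q<2$,
$$G(u)-G(r+)=F(u)-F(r)-tw(u)^{q-1}<0$$
for $u$ close to $r$. This contradicts the monotonicity of $G$. □

### Appendix A.3. Proof of Proposition 1

Here $0\le w\le C$, $w(r)=0$ and $\int w\ge J(s,s)\ge c$. Since $s$ increases,
$$w(y)\le w(x)+C(y-x)\qquad\text{for }x\le y\text{ in }I.$$
Let $G^0=F-tw^{q-1}$, the pointwise minimizer of the integrand of $L(\mathrm{id},\cdot)$. Suppose that $x\le y$ in $I$ and $G^0(y)\le G^0(x)$. Then
$$c(y-x)\le t\big(w(y)^{q-1}-w(x)^{q-1}\big).$$
This gives first $y-x=O(t)$, and then $y-x=o(t)$. Hence
$$w(y)\le w(x)+o(t)\qquad\text{for all such pairs.}\tag{A.7}$$

For almost every $x$,
$$\inf_{y\ge x}G^0(y)\le G(x)\le\sup_{y\le x}G^0(y).$$
Otherwise, clipping $G$ between these two nondecreasing envelopes would move it toward $G^0$ and lower $L(\mathrm{id},\cdot)$.

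For $x\in I$, both extrema are attained in $I$. If $y\ge x$ attains the infimum, then $e(x)\le F(y)-G^0(y)=tw(y)^{q-1}$. So $\nu(x)\le w(y)\le w(x)+o(t)$ by (A.7). The supremum gives $\nu(x)\ge w(x)-o(t)$ in the same way.

The envelopes also give $e=0$ beyond $\overline u$, and $0\le e\le F(r)-\min_IG^0=o(t)$ below $r$. Thus $e=t\,(w^{q-1}+o(1))$ on $[0,\overline u]$. Since $\int_0^\infty|e|^p=\delta^p$, it follows that $e=\delta N(w)+o(\delta)$ almost everywhere on $I$.

Now (A.4) shows that $s$ is $C$-Lipschitz, with $(F-e)s'=(u-s)f+o(\delta)$ almost everywhere. As in Lemma 1,
$$s(u)-b_0(u)=\frac\delta{F(u)}\int_r^uN(w)\,s'+o(\delta).$$
Hence $s\to b_0$, $s'\to b_0'$ and $N(w)\to g_0$ in the essential supremum norm, and (2) follows. □
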